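# ProxSkip Convexifies: Global Convergence with Square-Root Communication on Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known non-convex guarantee for ProxSkip requires the nodes to communicate before their local steps have travelled far. We ask what the algorithm does when communication is rare. With Gaussian gradient noise, we prove that it solves a convex problem. From any starting point it finds the minimizer of the average of the *convex envelopes* of the local functions, up to an entropic correction that vanishes with the temperature. The non-convexity appears as an extra variance, which is divided by the number of nodes. The square-root saving in communication also survives, with the condition number replaced by its log-Sobolev analogue $\kappa$. About $\sqrt\kappa$ rounds suffice, no tuning of ProxSkip improves this exponent, and every tuning allowed by the existing non-convex theory needs nearly $\kappa$ rounds.

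## I. Introduction

We study $n$ nodes on a connected network that wish to solve
$$
f^\star=\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x)\Big],\tag{1}
$$
where node $i$ has stochastic gradients of a smooth, possibly non-convex $f_i$.

ProxSkip [2] takes drift-corrected local steps of size $\alpha$ and communicates with probability $p$. For $L$-smooth, $\mu$-strongly convex functions it needs about $\sqrt{L/\mu}$ rounds, and this gain is obtained with $p\ll\alpha L$ [2], [3]. Guo, Alghunaim, Yuan, Condat and Cao [1] treated non-convex functions and proved convergence to stationarity with linear speedup. Their stepsize condition forces $p\gg\alpha L$. Related methods save communication on non-convex problems when the local Hessians are similar [4], [5], again with stationarity as the goal.

Global guarantees can be obtained from Gaussian noise [6]. Their cost is governed by a log-Sobolev condition number $\kappa$, which is exponential in the ratio of barrier height to temperature. Distributed annealing [7] and Langevin-MARINA [8] communicate at every iteration. The Langevin algorithm has a bound of order $\kappa^2$ on its gradient rounds [9], and parallel samplers reduce this to order $\kappa$ [10].

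None of these works describes non-convex ProxSkip in the regime for which it was designed. We therefore ask:

*(1) Where does ProxSkip go on a non-convex problem when $p\ll\alpha L$?*

*(2) How many communication rounds does it need to get there?*

**Table I.** Dependence on $\kappa$, up to polynomial factors in the other parameters. The targets differ between rows. The point $\mathbf x_\tau$ is defined in Section III-A.

| Method | Target | Rounds |
|---|---|---|
| ProxSkip, $p\gg\alpha L$ [1] | stationary point | no global guarantee |
| Distributed annealing [7] | global minimizer | asymptotic |
| Langevin [9]; parallel sampling [10] | Gibbs law of $f$ | $\kappa^2$; $\kappa$ |
| **This work:** ProxSkip, $p\ge\alpha L$ | $\mathbf x_\tau$ | at least $\kappa^{1-\delta}$ |
| **This work:** ProxSkip, best $p$ | $\mathbf x_\tau$ | at most $\kappa^{1/2}$, at least $\kappa^{1/2-\delta}$ |
| **This work:** dual stepsize untied from $p$ | $\mathbf x_\tau$ | $\operatorname{polylog}\kappa$ |

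Our contributions are the following.

- We prove that ProxSkip with rare communication finds the minimizer $\mathbf x_\tau$ of an explicit convexification of (1). This point depends on neither the network nor the initialization. To our knowledge, this is the first global convergence result for ProxSkip on objectives with spurious local minima.
- We prove that $\sqrt\kappa$ rounds suffice, with no similarity assumption, and that the fluctuation of the network average has linear speedup.
- We prove that the exponent $1/2$ is optimal for ProxSkip and cannot be reached without skipping.

That Lagrangian decomposition produces convex envelopes is classical [12]. The closest algorithmic work is the primal-dual Langevin method of Chamon, Karimi and Korba [11]. ProxSkip with its averaging step deleted is an intermittent version of that method, applied to the constraint that all nodes have the same mean. They analyze it for convex potentials, and treat log-Sobolev potentials with a modified algorithm. Our main difficulty is the averaging step, which repeatedly throws the nodes out of equilibrium. In the $\sqrt\kappa$ regime, the time between two rounds is far below the worst-case mixing time.

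## II. Setup

Bold capitals denote $n\times d$ matrices whose rows are the node variables. Their norm is the Frobenius norm.

### A. Network Graph

**Assumption 1.** The mixing matrix $\mathbf W$ is symmetric, doubly stochastic and primitive, with spectral gap $\rho=1-\lambda_2(\mathbf W)$.

Put $\mathbf W_c=\frac12(\mathbf I-\mathbf W)$. Its nonzero eigenvalues lie in $[\rho/2,1]$.

### B. Algorithm Description

We place the origin at the common starting point, so $\mathbf X^0=\mathbf Y^0=0$. Let $\chi\ge1$, let $\theta_t$ be independent Bernoulli$(p)$ coins, and let $\mathbf G^t$ stack the stochastic gradients. The iteration is
$$
\begin{aligned}
\mathbf Z^t&=\mathbf X^t-\alpha\mathbf G^t-\mathbf Y^t,\\
\mathbf X^{t+1}&=\mathbf Z^t-\theta_t\chi^{-1}\mathbf W_c\mathbf Z^t,\\
\mathbf Y^{t+1}&=\mathbf Y^t+\beta(\mathbf Z^t-\mathbf X^{t+1}).
\end{aligned}\tag{2}
$$
**ProxSkip, exactly as in [1], is the case $\beta=p$.** In $T$ iterations it uses $pT$ rounds in expectation. We consider the network average, and each node's average of its own messages:
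$$
\bar{\mathbf x}^t=\frac1n\sum_i\mathbf x_i^t,\qquad \hat{\mathbf x}_i=\frac1{pT}\sum_{t<T}\theta_t\mathbf z_i^t .
$$

### C. Assumptions

**Assumption 2.** Each $f_i$ equals $\phi_i+\psi_i$, where $f_i$ and $\phi_i$ are $C^2$ and $L$-smooth, $\phi_i$ is $\mu$-strongly convex, and $0\le\psi_i\le\Delta$.

**Assumption 3.** The stochastic gradients are $\mathbf g_i^t=\nabla f_i(\mathbf x_i^t)+\mathbf e_i^t+\boldsymbol\omega_i^t$. The sampling error $\mathbf e_i^t$ has mean zero given the past, and $\|\mathbf e_i^t\|\le\sigma_0$. The vectors $\boldsymbol\omega_i^t\sim\mathcal N(0,\frac{\sigma^2}{d}\mathbf I)$ are independent of each other, of the past and of the current sampling errors. The coin $\theta_t$ is independent of all of these.

The nodes can add $\boldsymbol\omega_i^t$ themselves, so we treat $\sigma>0$ as a tunable parameter. Define the temperature and the condition number by
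$$
\tau=\frac{\alpha\sigma^2}{2d},\qquad \kappa=\frac L\mu e^{\Delta/\tau}.
$$
For $\Delta=0$, $\kappa$ is the usual condition number. We collect the parameters that enter only polynomially in
$$
\Lambda=\max\Big\{2,\ n,\ d,\ \frac1\rho,\ \frac L\mu,\ \frac\Delta\tau,\ \frac{\sigma_0^2+\max_i\|\nabla f_i(0)\|^2}{L\tau}\Big\}.
$$

## III. Main Convergence Results

### A. Preliminary

Let $f_i^{**}$ be the convex envelope of $f_i$, and let $f^{\rm c}=\frac1n\sum_if_i^{**}$. The entropic version $f_i^\tau$ of the envelope is given by
$$
\begin{aligned}
\mathcal G_i(\mathbf h)&=-\tau\log\Big[\Big(\frac{L}{2\pi\tau}\Big)^{d/2}\int e^{-(f_i(\mathbf x)+\langle\mathbf h,\mathbf x\rangle)/\tau}d\mathbf x\Big],\\
f_i^\tau(\mathbf x)&=\sup_{\mathbf h}\{\mathcal G_i(\mathbf h)-\langle\mathbf h,\mathbf x\rangle\}.
\end{aligned}
$$

**Lemma 1.** Under Assumption 2, each $f_i^\tau$ is $L$-smooth and strongly convex, and
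$$
f_i^{**}-\varepsilon_\tau\le f_i^\tau\le f_i^{**},\qquad \varepsilon_\tau=\frac{\tau d}2\log\Big[\frac{eL}{\mu}\Big(1+\frac{2\Delta}{\tau d}\Big)\Big].
$$
The unique minimizer $\mathbf x_\tau$ of $\sum_if_i^\tau$ satisfies
$$
f^{\rm c}(\mathbf x_\tau)\le\min f^{\rm c}+\varepsilon_\tau,\qquad f(\mathbf x_\tau)\le f^\star+\Delta+\varepsilon_\tau .
$$

### B. Main Theorem—Global Convergence of ProxSkip

We assume that $1/(\alpha L)$ is an integer. For $\alpha\le1/L$ this can be arranged by at most doubling $L$. Set
$$
q=\frac p{\alpha L},\qquad s=\frac{\beta}{\chi\alpha L},\qquad\Theta=spT,\qquad\Gamma=\Theta+\log T .
$$
Here $q$ is the communication rate, $s$ is the effective dual stepsize, and $\Theta$ is the expected sum of all dual stepsizes.

**Theorem 1.** Let Assumptions 1–3 hold, with $q\le1/4$ and $0<s\le\mu/(4L)$. Choose $\eta$ in either of two ways:

- **Case I** (any $\beta$): $\eta=\sqrt{\kappa q}$.
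- **Case II** ($\beta=p$): $\eta=\chi^{-2}+\kappa q^2$.

Suppose that
$$
\mathcal E:=\frac1\Theta+s+\alpha L\sqrt T+\Gamma^2(\kappa\alpha L+\eta)\le1 .
$$
Then, for an absolute constant $C$ and every node $i$,
$$
\mathbb E\|\hat{\mathbf x}_i-\mathbf x_\tau\|\le\Lambda^C\sqrt{\tau\mathcal E/L},\tag{3}
$$
$$
\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf x}^t-\mathbf x_\tau\|\le\sqrt{\frac{\alpha\sigma^2+4\Delta}{\mu n}}+\Lambda^C\sqrt{\tau\mathcal E/L}.\tag{4}
$$

**Corollary 1.** Fix $\tau>0$ and $\epsilon\in(0,1)$. Let $Q=\Lambda^{C'}/\epsilon^2$, where $C'$ is a large absolute constant. Take
$$
\alpha=\frac1{L\lceil Q^{10}\kappa\rceil},\qquad\sigma^2=\frac{2d\tau}\alpha,\qquad T=\Big\lceil\frac Q{sp}\Big\rceil .
$$
In both of the following settings, $\Lambda^C\sqrt{\mathcal E}\le\epsilon$ and $T\le4Q^{18}\kappa^2$.

**(a) ProxSkip:** $\beta=p=\alpha L/(Q^2\sqrt\kappa)$ and $\chi=Q^2$. The expected number of rounds is at most $2Q^5\sqrt\kappa$.

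**(b) Untied dual stepsize:** $p=\alpha L/(Q^6\kappa)$, $\beta=\alpha L/Q$ and $\chi=1$. The expected number of rounds is at most $2Q^2$.

The exponent in (a) cannot be improved.

**Theorem 2.** For every $\delta\in(0,1/2)$ there is an $L$ with the following property. For all sufficiently large $\Delta$ there is a two-node problem satisfying Assumptions 1–3, with $\mu=\tau=1$ and $\Lambda=O_\delta(\log\kappa)$, on which ProxSkip obeys
$$
\mathbb E\|\hat{\mathbf x}_2-\mathbf x_\tau\|\ge\tfrac12,\qquad\min_{1\le t\le T}\mathbb E\|\bar{\mathbf x}^t-\mathbf x_\tau\|\ge\tfrac12 .
$$
This holds with $\sigma^2=2d/\alpha$ for all $\alpha\le1/L$, $p\in(0,1]$, $\chi\ge1$ and $T$ such that either

1. $pT\le\kappa^{1/2-\delta}$, or
2. $p\ge\alpha L$ and $pT\le\kappa^{1-\delta}$.

**Acceleration by skipping.** The condition $p\ge\alpha L$ covers $p=1$ and every tuning permitted in [1]. On the problems of Theorem 2, these tunings need $\kappa^{1-\delta}$ rounds, while Corollary 1(a) needs $\sqrt\kappa\operatorname{polylog}\kappa$. The rule $p\approx\alpha L/\sqrt\kappa$ has the same form as in the strongly convex theory.

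**Linear speedup.** The nodes may sit in different wells and need not reach consensus. By (4), this adds $4\Delta$ to the noise term $\alpha\sigma^2$ familiar from [1], and the sum is divided by $n$.

**The roles of $\chi$ and $\beta$.** Convexification occurs for every fixed $\chi$: in Case I, fix a large $\Theta$ and let $q\to0$ with $\alpha L\approx q^3$ at fixed $\tau$. A large $\chi$ is used only to obtain the square root. By Corollary 1(b), the tie $\beta=p$, which is natural for convex problems, has an exponential cost here.

## IV. Examples

**A common landscape.** Let $f_i=f+\langle\mathbf b_i,\cdot\rangle$ with $\sum_i\mathbf b_i=0$. Then $\mathbf x_\tau$ is the mean of the law proportional to $e^{-f/\tau}$. If $f$ has a unique global minimizer, $\mathbf x_\tau$ tends to it as $\tau\to0$, whatever the other local minima are.

**Heterogeneity as a duality gap.** Let $d=1$, let $f_1$ have global minima at $\pm1$, and let $f_2(x)=\frac12(x-c)^2$ with $|c|<1$. Since $f_1^{**}$ is minimal on all of $[-1,1]$, we have $x_\tau\to c$. This point is not stationary for $f$ unless $f_1'(c)=0$. So the absence of a heterogeneity-dependent steady-state error, proved in [1] for $p\gg\alpha L$, does not extend to rare communication.

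## V. Conclusion

With rare communication, stochastic ProxSkip minimizes a convexification of (1), and its round complexity has exponent exactly $1/2$ in $\kappa$. The analysis needs an isotropic Gaussian noise component and a horizon chosen in advance. We have not optimized the polynomial factors, and the local computation is exponential in $\Delta/\tau$. The long-run behavior for $\kappa^{-1/2}\ll q\ll1$ remains open.

# Appendix

## VI. Preliminaries

### A. Basic Facts

In Sections VI and VII we measure $\mathbf x$ in units of $\sqrt{\tau/L}$ and $f_i$ in units of $\tau$. Thus $L=\tau=1$, while $q,s,\kappa,\Lambda$ are unchanged. We write $a\lesssim a'$ if $a\le\Lambda^Ca'$ for an absolute constant $C$.

Let $F(\mathbf X)=\sum_if_i(\mathbf x_i)$ and $\Phi(\mathbf X)=\sum_i\phi_i(\mathbf x_i)$. Since $\nabla^2\psi_i\preceq\mathbf I$ and $0\le\psi_i\le\Delta$, the descent lemma gives $\|\nabla\psi_i\|^2\le2\Delta$. Put $b=\|\nabla\Phi(0)\|+\sqrt{2n\Delta}\lesssim1$. Strong convexity and smoothness of $\Phi$ give, for $\alpha\le1$,
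$$
\|\mathbf X-\alpha\nabla F(\mathbf X)-\mathbf X'\|\le(1-\alpha\mu)\|\mathbf X-\mathbf X'\|+\alpha(b+\|\mathbf X'\|),\tag{5}
$$
$$
\langle\nabla F(\mathbf X),\mathbf X\rangle\ge\mu\|\mathbf X\|^2-b\|\mathbf X\|.\tag{6}
$$

Let $\mathrm{FI}(\nu\|\pi)=\mathbb E_\nu\|\nabla\log(d\nu/d\pi)\|^2$. We use three published facts.

**(F1)** [14] Let $\pi\propto e^{-\phi}$ with $\phi$ $\mu$-strongly convex on $\mathbb R^d$. Then $\operatorname{tr}\operatorname{Cov}\pi\le d/\mu$, $W_2^2(\nu,\pi)\le\frac2\mu\mathrm{KL}(\nu\|\pi)$, and $\mathrm{KL}(\nu\|\pi)\le\frac1{2\mu}\mathrm{FI}(\nu\|\pi)$. The last inequality holds for $\pi\propto e^{-\phi-\psi}$, $0\le\psi\le\Delta$, with its constant multiplied by $e^\Delta$. It passes to product measures with the same constant.

**(F2)** [15, Lemma 12], following [9]. Let $\pi\propto e^{-U}$ with $\nabla U$ Lipschitz. Let $\nu_u$ be the law of $X_u=X_0-uD+\sqrt2B_u$, where the Brownian motion $B$ is independent of the square-integrable pair $(X_0,D)$. Then
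$$
\frac d{du}\mathrm{KL}(\nu_u\|\pi)\le-\frac34\mathrm{FI}(\nu_u\|\pi)+\mathbb E\big\|\mathbb E[\nabla U(X_u)-D\mid X_u]\big\|^2 .
$$

**(F3)** [16] If $\mathbf u$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(u_1\ge t)\le e^{-kt^2/2}$ for $t\ge0$.

### B. Tilted Gibbs Measures

Let $\pi_{\mathbf H}\propto e^{-F-\langle\mathbf H,\cdot\rangle}$. This is a product measure over the nodes. Denote its mean by $m(\mathbf H)$, and put $v=(2d+4\Delta)/\mu$.

**Lemma 2.**

(a) Each factor of $\pi_{\mathbf H}$ has covariance $\succeq\mathbf I$, with trace at most $v$. Consequently $m$ is $v$-Lipschitz, and
$$\langle\mathbf H-\mathbf H',m(\mathbf H)-m(\mathbf H')\rangle\le-\|\mathbf H-\mathbf H'\|^2.$$

(b) For every law $\nu$,
$$\|\mathbb E_\nu\mathbf X-m(\mathbf H)\|^2\le2v\,\mathrm{KL}(\nu\|\pi_{\mathbf H}),\qquad\mathrm{KL}(\nu\|\pi_{\mathbf H})\le\tfrac\kappa2\mathrm{FI}(\nu\|\pi_{\mathbf H}).$$

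(c) There is an $\mathbf H_\tau$ with $\mathbf 1^\top\mathbf H_\tau=0$ and $m(\mathbf H_\tau)=\mathbf X_\tau:=\mathbf 1\mathbf x_\tau^\top$. Moreover, $\|\mathbf H_\tau\|+\|\mathbf X_\tau\|+\|m(0)\|\lesssim1$.

*Proof.* (a) Let $e^{-U}$ be one factor and $\mathbf u$ a unit vector. Integration by parts gives $\operatorname{Cov}(\langle\mathbf u,\mathbf x\rangle,\partial_{\mathbf u}U)=1$ and $\mathbb E(\partial_{\mathbf u}U)^2=\mathbb E\partial^2_{\mathbf u}U\le1$. Cauchy–Schwarz gives the lower bound.

The factor has density at most $e^\Delta$ relative to the same tilt of $e^{-\phi_i}$. By (F1), their squared $W_2$ distance is at most $2\Delta/\mu$. So the trace is at most $2d/\mu+4\Delta/\mu$. The consequences follow from $\nabla m=-\operatorname{Cov}\pi_{\mathbf H}$.

(b) By (a), $\log\mathbb E_{\pi_{\mathbf H}}e^{\langle\mathbf A,\mathbf X-m(\mathbf H)\rangle}\le v\|\mathbf A\|^2/2$ for all $\mathbf A$. The Donsker–Varadhan formula gives the first inequality. This is the entropic stability argument of [17]. The second inequality is (F1).

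(c) By (a), $-\mathcal G_i$ is $1$-strongly convex and $v$-smooth. So $f_i^\tau$ is $1$-smooth and $1/v$-strongly convex, and $\nabla\mathcal G_i(-\nabla f_i^\tau(\mathbf x))=\mathbf x$. Let $\mathbf H_\tau$ have rows $-\nabla f_i^\tau(\mathbf x_\tau)$.

The identity $\mathbb E_{\pi_0}\langle\nabla F(\mathbf X),\mathbf X\rangle=nd$ and (6) give $\|m(0)\|\lesssim1$. Since $\langle\mathbf H_\tau,\mathbf X_\tau\rangle=0$, part (a) gives $\|\mathbf H_\tau\|\le\|m(0)\|$ and $\|\mathbf X_\tau\|\le(1+v)\|m(0)\|$. ∎

*Proof of Lemma 1.* Smoothness and strong convexity were just shown. Let $\mathcal G_i^0(\mathbf h)=\min(f_i+\langle\mathbf h,\cdot\rangle)$, so that $f_i^{**}(\mathbf x)=\sup_{\mathbf h}\{\mathcal G_i^0(\mathbf h)-\langle\mathbf h,\mathbf x\rangle\}$. Put $g=f_i+\langle\mathbf h,\cdot\rangle-\mathcal G^0_i(\mathbf h)\ge0$. Let $\mathbf x'$ minimize $g$, and let $\mathbf x''$ minimize $\phi_i+\langle\mathbf h,\cdot\rangle$. For $c\in(0,1]$,
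$$
c\Big(\frac\mu2\|\mathbf x-\mathbf x''\|^2-\Delta\Big)\le g(\mathbf x)\le\frac12\|\mathbf x-\mathbf x'\|^2 .
$$
Integrating $e^{-g}$ with $c=d/(d+2\Delta)$ gives $\mathcal G_i^0-\varepsilon_\tau\le\mathcal G_i\le\mathcal G_i^0$. This proves the bounds on $f_i^\tau$. The last two claims follow, using $\phi_i\le f_i^{**}\le f_i\le\phi_i+\Delta$. ∎

## VII. Proof of Theorem 1 and Corollary 1

The hypothesis $\mathcal E\le1$ implies $\Theta\ge1$, $\alpha\Theta\le1$ and $\Theta^2\eta\le1$. We write $\operatorname{avg}$ for $\frac1T\sum_{t<T}$.

### A. Moment Bounds and Truncation

Put $\mathbf C^t=s\sum_{k<t}\theta_k\mathbf Z^k$. Then $\mathbf H^t:=\mathbf Y^t/\alpha=\mathbf W_c\mathbf C^t$, the outputs are $\hat{\mathbf X}=\mathbf C^T/\Theta$, and (2) reads
$$
\begin{aligned}
\mathbf Z^t&=\mathbf X^t-\alpha(\nabla F(\mathbf X^t)+\mathbf H^t+\mathbf E^t)+\sqrt{2\alpha}\,\boldsymbol\Xi^t,\\
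\mathbf X^{t+1}&=\mathbf Z^t-\mathbf J^t,\qquad\mathbf J^t=\vartheta_t\chi^{-1}\mathbf W_c\mathbf Z^t .
\end{aligned}\tag{7}
$$
Here $\boldsymbol\Xi^t$ is standard Gaussian and $\vartheta_t=\theta_t$.

Let $M=\eta^{-1/2}$ in Case I and $M=\chi$ in Case II, so that $M^{-2}\le\eta$. The *truncated process* is (7) with $\mathbf E^t=0$ and $\vartheta_t=\theta_t1\{\|\mathbf Z^t\|\le M\}$. Its variables $\mathbf C^t$ and $\mathbf H^t$ are still updated with $\theta_t$.

**Lemma 3.** The original and the truncated process both satisfy, for $t\le T$ and $\lambda>0$,
$$
\operatorname{avg}\mathbb E(\|\mathbf X^t\|^2+\|\mathbf Z^t\|^2)\lesssim1,\qquad\mathbb E\|\mathbf C^t\|^2\lesssim\Theta^2,
$$
$$
\mathbb E\|\mathbf H^t\|^2\lesssim\Theta,\qquad\mathbb P\Big(\max_{t\le T}\|\mathbf H^t\|^2\ge\lambda\Big)\lesssim\Theta/\lambda .
$$

*Proof.* For $\mathbf 1^\top\mathbf H=0$, let $\|\mathbf H\|_+^2=\langle\mathbf H,\mathbf W_c^+\mathbf H\rangle\ge\|\mathbf H\|^2$, where $\mathbf W_c^+$ is the pseudoinverse. We use the Lyapunov function of [2],
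$$V^t=\|\mathbf X^t\|^2+\|\mathbf H^t\|_+^2/(sq).$$
Let $\mathbf U=\mathbf Z^t+\alpha\mathbf H^t$. Since $\|\mathbf X^{t+1}\|\le\|\mathbf Z^t\|$ and $p=\alpha q$, averaging over $\theta_t$ gives
$$
\begin{aligned}
\mathbb E_{\theta_t}V^{t+1}-\frac{\|\mathbf H^t\|^2_+}{sq}&\le(1+\alpha s)\|\mathbf Z^t\|^2+2\alpha\langle\mathbf H^t,\mathbf Z^t\rangle\\
&=\|\mathbf U\|^2-\alpha^2\|\mathbf H^t\|^2+\alpha s\|\mathbf U-\alpha\mathbf H^t\|^2\\
&\le(1+2\alpha s)\|\mathbf U\|^2 .
\end{aligned}
$$
By (5), the conditional mean of $\|\mathbf U\|^2$ is at most $(1-\alpha\mu)\|\mathbf X^t\|^2+\alpha(b^2/\mu+n\sigma_0^2+2nd)$. Since $s\le\mu/4$, there is $c_0\lesssim1$ with
$$
\mathbb E[V^{t+1}\mid\text{past}]\le V^t-\tfrac{\alpha\mu}2\|\mathbf X^t\|^2+\alpha c_0 .
$$
Now $V^0=0$ and $sq\alpha T=\Theta$. Summation gives the moment bounds on $\mathbf X^t$ and $\mathbf H^t$. The maximal inequality for the nonnegative supermartingale $V^t+\alpha c_0(T-t)$ gives the tail bound. The bound on $\mathbf Z^t$ follows from (7).

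Finally, writing $\theta_k=p+(\theta_k-p)$ gives
$$\mathbb E\|\mathbf C^t\|^2\le2(s^2p^2T+s^2p)\sum_{k<T}\mathbb E\|\mathbf Z^k\|^2\lesssim\Theta^2.\qquad∎$$

**Lemma 4.** It suffices to prove (3) and (4) for the truncated process.

*Proof.* The two errors are functions of $(\mathbf Z^t,\theta_t)_{t<T}$. By Lemma 3, their second moments are $\lesssim1$ for both processes. By Cauchy–Schwarz, it is enough to show that the two laws are at total variation distance $\lesssim\mathcal E$.

*Removing the sampling error.* We absorb it into the Gaussian noise, in the spirit of [18]. Condition on $(\mathbf Z^k,\theta_k)_{k<t}$. Let $P$ and $P_0$ be the densities of $\mathbf Z^t$ with and without $\mathbf E^t$, and let $\mathbf E'$ be a conditionally independent copy of $\mathbf E^t$. By Hoeffding's lemma,
$$
\mathrm{KL}(P\|P_0)\le\log\int\frac{P^2}{P_0}=\log\mathbb Ee^{\alpha\langle\mathbf E^t,\mathbf E'\rangle/2}\le\frac{\alpha^2n^2\sigma_0^4}8 .
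$$
By the chain rule and Pinsker's inequality, setting $\mathbf E^t=0$ costs $\lesssim\alpha\sqrt T$ in total variation.

*Truncating.* Consider the untruncated process with $\mathbf E^t=0$. Let $\mathbf O^0=0$ and
$$\hat{\mathbf O}^t=(1-\alpha)\mathbf O^t+\sqrt{2\alpha}\,\boldsymbol\Xi^t,\qquad\mathbf O^{t+1}=(\mathbf I-\theta_t\chi^{-1}\mathbf W_c)\hat{\mathbf O}^t.$$
Given the coins, $\hat{\mathbf O}^t$ is a centered Gaussian with covariance $\preceq2\mathbf I$. Hence $\mathbb E\max_{t<T}\|\hat{\mathbf O}^t\|^2\lesssim1+\log T$. By (5),
$$
\|\mathbf X^{t+1}-\mathbf O^{t+1}\|\le\|\mathbf Z^t-\hat{\mathbf O}^t\|\le(1-\alpha\mu)\|\mathbf X^t-\mathbf O^t\|+\alpha(b+2\|\mathbf O^t\|+\|\mathbf H^t\|).
$$
It follows that $\mu\max\|\mathbf Z^t\|\le b+3\max\|\hat{\mathbf O}^t\|+\max\|\mathbf H^t\|$. Lemma 3 then gives
$$\mathbb P\Big(\max_{t<T}\|\mathbf Z^t\|>M\Big)\lesssim\Gamma/M^2\le\mathcal E.$$
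Outside this event the truncation never acts. ∎

From now on we work with the truncated process.

### B. Transformation and a Descent Inequality

Guo et al. [1] filter the averaged gradient noise through an auxiliary sequence. We apply a similar device to the communication jumps, spreading each over $w=1/\alpha$ steps. With $\theta_k=\vartheta_k=0$ and $\mathbf J^k=0$ for $k<0$, let
$$
\mathbf A^t=\sum_{k=t-w}^{t-1}\big(1-\alpha(t-1-k)\big)\mathbf J^k,\qquad\mathbf B^t=\sum_{k=t-w}^{t-1}\mathbf J^k,\qquad\ell_t=\sum_{k=t-w}^{t-1}\vartheta_k .
$$
Put $r=M/\chi$. Each of $\mathbf A^t$, $\mathbf B^t$ and $\mathbf A^t-\alpha\mathbf B^t$ has norm at most $r\ell_t$. Also $\mathbb E\ell_t^2\le2q$.

Let $\boldsymbol\zeta$ be an independent standard Gaussian matrix, and define
$$
\tilde{\mathbf X}^t=\mathbf X^t+\mathbf A^t,\qquad\tilde{\mathbf C}^t=q\boldsymbol\zeta+s\sum_{k<t}\theta_k\tilde{\mathbf X}^{k+1},\qquad\tilde{\mathbf H}^t=\mathbf W_c\tilde{\mathbf C}^t .
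$$
Put $\mathbf D^t=\nabla F(\mathbf X^t)+\mathbf H^t+\mathbf B^t$. Since $\mathbf A^{t+1}=\mathbf A^t-\alpha\mathbf B^t+\mathbf J^t$,
$$
\tilde{\mathbf X}^{t+1}=\mathbf Z^t+\mathbf A^t-\alpha\mathbf B^t=\tilde{\mathbf X}^t-\alpha\mathbf D^t+\sqrt{2\alpha}\,\boldsymbol\Xi^t.\tag{8}
$$
In particular, $\theta_t$ is independent of $(\tilde{\mathbf X}^{t+1},\tilde{\mathbf C}^t)$. For $u\in(0,\alpha]$, interpolate (8) by $\tilde{\mathbf X}^t_u=\tilde{\mathbf X}^t-u\mathbf D^t+\sqrt2B_u$, where $B$ is a Brownian motion with $B_\alpha=\sqrt\alpha\,\boldsymbol\Xi^t$.

The next lemma is the source of the square root. A recent jump has probability of order $q$. In Case II it is hard to detect from the current state, so its conditional expectation has mean square of order $q^2$. The same mechanism underlies privacy amplification by subsampling [13].

**Lemma 5.** Let $\Omega=\sup_{t,u}\mathbb E\big(\mathbb E[\ell_t\mid\tilde{\mathbf X}_u^t,\tilde{\mathbf C}^t]\big)^2$. Then $\Omega\le2q$ in Case I, and $\Omega\le648q^2$ in Case II.

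*Proof.* Case I follows from Jensen's inequality. In Case II we have $r=1$ and $sM=q$. Fix $t$ and $u$, and write $\mathcal O=(\tilde{\mathbf X}_u^t,\tilde{\mathbf C}^t)$.

Let $N$ be the number of communications at times $t-2w,\dots,t-1$. For $k\in[t-w,t-1]$ with $k\ge0$, let $\mathcal A_k=\{N=1,\ \theta_k=1\}$. Then
$$
\ell_t\le\ell'+N1\{N\ge2\},\qquad\ell'=\sum_k1_{\mathcal A_k}1\{\|\mathbf Z^k\|\le M\}.
$$
The second term has mean square at most $2\mathbb E[N(N-1)]\le8q^2$.

We compare the laws of $\mathcal O$ given $\mathcal A_k$ and given $\{N=0\}$. Condition also on the coins before time $t-2w$ and on $\boldsymbol\Xi^0,\dots,\boldsymbol\Xi^k$. This fixes $\mathbf Z^k$, $\mathbf H^k$ and $\tilde{\mathbf C}^k-q\boldsymbol\zeta$ at the same values in both cases. Also $\mathbf A^k=\mathbf B^k=0$, so $\tilde{\mathbf X}^{k+1}=\mathbf Z^k$.

Suppose that $\|\mathbf Z^k\|\le M$. For $k<j\le t$,
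$$
\mathbf D^j=\begin{cases}\nabla F(\tilde{\mathbf X}^j)+\mathbf H^k&\text{on }\{N=0\},\\ \nabla F(\tilde{\mathbf X}^j-\mathbf A^j)+\mathbf H^k+s\mathbf W_c\mathbf Z^k+\mathbf J^k&\text{on }\mathcal A_k,\end{cases}
$$
where $\mathbf A^j$ and $\mathbf J^k$ are fixed matrices of norm at most $1$. So in both cases $(\tilde{\mathbf X}^{k+1},\dots,\tilde{\mathbf X}^t,\tilde{\mathbf X}_u^t)$ is a Markov chain with Gaussian transitions. The two drift functions differ by at most $3$.

For a transition of duration $u'$, the second moment of the likelihood ratio is at most $e^{(3u')^2/(2u')}=e^{9u'/2}$. The total duration is at most $1$. In each case $\tilde{\mathbf C}^t$ is independent of the chain and is Gaussian with covariance $q^2\mathbf I$. Its two means differ by $\|s\mathbf Z^k\|\le q$, which contributes a factor of at most $e$. The full likelihood ratio therefore has second moment at most $e^{11/2}<16^2$.

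Apply Cauchy–Schwarz and average over the conditioning. For every $\varphi\ge0$,
$$
\mathbb E[\varphi(\mathcal O)1\{\|\mathbf Z^k\|\le M\}\mid\mathcal A_k]\le16\,\mathbb E[\varphi(\mathcal O)^2\mid N=0]^{1/2}\le16\sqrt2\,\|\varphi(\mathcal O)\|_{L^2},
$$
because $\mathbb P(N=0)\ge1-2q\ge1/2$. Since $\sum_k\mathbb P(\mathcal A_k)\le q$, the choice $\varphi(\mathcal O)=\mathbb E[\ell'\mid\mathcal O]$ gives $\|\mathbb E[\ell'\mid\mathcal O]\|_{L^2}\le16\sqrt2\,q$. Hence $\sqrt\Omega\le18\sqrt2\,q$. ∎

In Case I we have $1+r^2\le2/\eta$ and $q=\eta^2/\kappa$. In Case II we have $r=1$, $s\le q$ and $q^2\le\eta/\kappa$. So in both cases
$$
r^2q\le1,\qquad(1+r^2)(q^2+sq)+r^2\Omega\lesssim\eta/\kappa .\tag{9}
$$

Let $\Pi$ count the pairs $j<k<T$ with $k-j\le w$ and $\theta_j=\theta_k=1$. Then $\mathbb E\Pi\le pTq$. Each pair of indices shares an index with at most $4w$ others, so $\mathbb E\Pi^2\le(pTq)^2+(1+4q)pTq$. By (8), $\|\tilde{\mathbf C}^t-\mathbf C^t\|\le q\|\boldsymbol\zeta\|+sr\Pi$. Therefore
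$$
\mathbb E\|\tilde{\mathbf C}^t-\mathbf C^t\|^2\lesssim q^2+r^2(q^2\Theta^2+sq\Theta)\lesssim\Theta^2\eta/\kappa\le1 .\tag{10}
$$
Combining (8)–(10) with Lemma 3 gives
$$
\operatorname{avg}\mathbb E\|\tilde{\mathbf X}^{t+1}\|^2\lesssim1,\qquad\operatorname{avg}\mathbb E(\|\tilde{\mathbf H}^t\|^2+\|\mathbf D^t\|^2)\lesssim\Theta,\qquad\mathbb E\|\tilde{\mathbf C}^t\|^2\lesssim\Theta^2 .\tag{11}
$$

We now show that, given $\tilde{\mathbf C}^t$, the nodes are close to independent Gibbs samples.

**Lemma 6.** Let $\mathcal K_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde{\mathbf X}^{t+1}\mid\tilde{\mathbf C}^t)\,\|\,\pi_{\tilde{\mathbf H}^t}\big)$. Then $\operatorname{avg}\mathcal K_t\lesssim\mathcal E$.

*Proof.* For $t\ge1$, define $\mathcal K_t^\circ$ in the same way, with $\tilde{\mathbf X}^t$ in place of $\tilde{\mathbf X}^{t+1}$. Let $\mathsf h$ denote differential entropy, and let $U(\mathbf X,\mathbf C)=-\log\pi_{\mathbf W_c\mathbf C}(\mathbf X)$. Then
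$$
\mathcal K_t=\mathbb EU(\tilde{\mathbf X}^{t+1},\tilde{\mathbf C}^t)-\mathsf h(\tilde{\mathbf X}^{t+1},\tilde{\mathbf C}^t)+\mathsf h(\tilde{\mathbf C}^t),
$$
and similarly for $\mathcal K_t^\circ$. The displayed entropies are finite, because the pair has finite second moments and contains the independent Gaussian summand $(\sqrt{2\alpha}\,\boldsymbol\Xi^t,q\boldsymbol\zeta)$.

*Communication step.* For either value of $\theta_t$, the map $(\mathbf X,\mathbf C)\mapsto(\mathbf X,\mathbf C+s\theta_t\mathbf X)$ preserves volume. Conditioning reduces entropy, so
$$
\mathsf h(\tilde{\mathbf X}^{t+1},\tilde{\mathbf C}^{t+1})\ge\mathsf h(\tilde{\mathbf X}^{t+1},\tilde{\mathbf C}^{t+1}\mid\theta_t)=\mathsf h(\tilde{\mathbf X}^{t+1},\tilde{\mathbf C}^t).
$$
By Lemma 2(a),
$$U(\mathbf X,\mathbf C+s\mathbf X)-U(\mathbf X,\mathbf C)\le s\langle\mathbf W_c\mathbf X,\mathbf X-m(\mathbf W_c\mathbf C)\rangle+\tfrac{vs^2}2\|\mathbf X\|^2.$$
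Thus
$$
\mathcal K^\circ_{t+1}\le\mathcal K_t+\mathsf h(\tilde{\mathbf C}^{t+1})-\mathsf h(\tilde{\mathbf C}^t)+\delta_t,\tag{12}
$$
where $0\le\delta_t\lesssim sp\,\mathbb E(1+\|\tilde{\mathbf X}^{t+1}\|^2+\|\tilde{\mathbf H}^t\|^2)$. By (11), $\sum_{t<T}\delta_t\lesssim\Theta^2$.

*Local step.* Apply (F2) conditionally on $\tilde{\mathbf C}^t$. Lemma 2(b) and Grönwall's inequality give, for $t\ge1$,
$$
(1+\alpha/\kappa)\mathcal K_t\le\mathcal K_t^\circ+3\alpha\gamma_t,\tag{13}
$$
where
$$
\gamma_t=\sup_u\mathbb E\big\|\mathbb E[\nabla F(\tilde{\mathbf X}_u^t)+\tilde{\mathbf H}^t-\mathbf D^t\mid\tilde{\mathbf X}_u^t,\tilde{\mathbf C}^t]\big\|^2 .
$$
The matrix inside the conditional expectation has norm at most
$$\|\tilde{\mathbf X}_u^t-\tilde{\mathbf X}^t\|+\|\tilde{\mathbf C}^t-\mathbf C^t\|+2r\ell_t.$$
Also $\mathbb E\|\tilde{\mathbf X}_u^t-\tilde{\mathbf X}^t\|^2\le\alpha^2\mathbb E\|\mathbf D^t\|^2+2\alpha nd$. By (9)–(11),
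$$
\operatorname{avg}\gamma_t\lesssim\alpha+\Theta^2\eta/\kappa+r^2\Omega\lesssim\alpha+\Theta^2\eta/\kappa .
$$

*Boundary terms.* We have $T=\Theta/(sq\alpha)\ge\max\{1/\alpha,\Theta/q\}$. Smoothness and (6) give $U(\mathbf X,\mathbf C)\lesssim1+\|\mathbf X\|^2+\|\mathbf C\|^2$. The matrix $\tilde{\mathbf X}^1\sim\mathcal N(-\alpha\nabla F(0),2\alpha\mathbf I)$ is independent of $\tilde{\mathbf C}^0$. Hence $\mathcal K_0\lesssim1+\log(1/\alpha)\le\Gamma$. Gaussians maximize entropy for a given second moment, so
$$
\mathsf h(\tilde{\mathbf C}^{T-1})-\mathsf h(\tilde{\mathbf C}^0)\le\frac{nd}2\log\frac{\mathbb E\|\tilde{\mathbf C}^{T-1}\|^2}{nd\,q^2}\lesssim\Gamma .
$$

*Summation.* Insert (12) into (13) and telescope, using $\mathcal K_{T-1}\ge0$. This gives
$$
\operatorname{avg}\mathcal K_t\lesssim\frac{\kappa\Gamma^2}{\alpha T}+\kappa\alpha+\Theta^2\eta .
$$
By (9), $\kappa/(\alpha T)=\kappa sq/\Theta\lesssim\eta$, which proves the claim. ∎

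### C. Convergence Analysis

*The control variates.* Let $\mathbf M^t=\mathbb E[\tilde{\mathbf X}^{t+1}\mid\tilde{\mathbf C}^t]$. By Lemma 2(b), $\mathbb E\|\mathbf M^t-m(\tilde{\mathbf H}^t)\|^2\le2v\mathcal K_t$. The matrix $\tilde{\mathbf H}^t-\mathbf H_\tau$ is orthogonal to $\mathbf X_\tau=m(\mathbf H_\tau)$. So Lemma 2(a) and Young's inequality give
$$
2\langle\tilde{\mathbf H}^t-\mathbf H_\tau,\mathbf M^t\rangle\le-\|\tilde{\mathbf H}^t-\mathbf H_\tau\|^2+\|\mathbf M^t-m(\tilde{\mathbf H}^t)\|^2 .
$$
Expanding $\tilde{\mathbf H}^{t+1}=\tilde{\mathbf H}^t+s\theta_t\mathbf W_c\tilde{\mathbf X}^{t+1}$, we obtain
$$
\begin{aligned}
\mathbb E\|\tilde{\mathbf H}^{t+1}-\mathbf H_\tau\|_+^2\le{}&\mathbb E\|\tilde{\mathbf H}^t-\mathbf H_\tau\|_+^2-sp\,\mathbb E\|\tilde{\mathbf H}^t-\mathbf H_\tau\|^2\\
&+2vsp\,\mathcal K_t+s^2p\,\mathbb E\|\tilde{\mathbf X}^{t+1}\|^2 .
\end{aligned}
$$
The initial value is $\lesssim1$. Sum over $t$, divide by $\Theta$, and use Lemma 6 and (11). This gives $\operatorname{avg}\mathbb E\|\tilde{\mathbf H}^t-\mathbf H_\tau\|^2\lesssim\mathcal E$. Since $m$ is $v$-Lipschitz,
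$$
\operatorname{avg}\mathbb E\big(\|m(\tilde{\mathbf H}^t)-\mathbf X_\tau\|^2+\|\mathbf M^t-\mathbf X_\tau\|^2\big)\lesssim\mathcal E .\tag{14}
$$

*Proof of (3).* Let $\mathbf P^t=\tilde{\mathbf C}^t-spt\,\mathbf X_\tau$, which is a function of $\tilde{\mathbf C}^t$. Then
$$
\mathbb E\|\mathbf P^{t+1}\|^2\le\mathbb E\|\mathbf P^t\|^2+2sp\,\mathbb E\langle\mathbf P^t,\mathbf M^t-\mathbf X_\tau\rangle+2s^2p\big(\mathbb E\|\tilde{\mathbf X}^{t+1}\|^2+\|\mathbf X_\tau\|^2\big).
$$
Put $S^2=\max_{t\le T}\mathbb E\|\mathbf P^t\|^2$. Summation, Cauchy–Schwarz and (14) give $S^2\lesssim q^2+S\Theta\sqrt{\mathcal E}+s\Theta$. Since $1/\Theta\le\mathcal E$, we get $S\lesssim\Theta\sqrt{\mathcal E}$. Finally,
$$\hat{\mathbf X}-\mathbf X_\tau=(\mathbf P^T+\mathbf C^T-\tilde{\mathbf C}^T)/\Theta,$$
and (10) gives (3).

*Proof of (4).* Let $\varphi(\mathbf X)=\|\frac1n\sum_i\mathbf x_i-\mathbf x_\tau\|$. Since $\mathbf 1^\top\mathbf A^t=0$, we have $\varphi(\tilde{\mathbf X}^t)=\|\bar{\mathbf x}^t-\mathbf x_\tau\|$. The nodes are independent under $\pi_{\mathbf H}$, so
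$$
\mathbb E_{\pi_{\mathbf H}}\varphi^2\le\big(v+\|m(\mathbf H)-\mathbf X_\tau\|^2\big)/n .
$$
For any two laws, Cauchy–Schwarz and $\int(\sqrt{d\nu}-\sqrt{d\pi})^2\le\mathrm{KL}(\nu\|\pi)$ give
$$
\mathbb E_\nu\varphi\le\mathbb E_\pi\varphi+\sqrt{2(\mathbb E_\nu\varphi^2+\mathbb E_\pi\varphi^2)\,\mathrm{KL}(\nu\|\pi)} .
$$
Apply this with $\nu=\mathrm{Law}(\tilde{\mathbf X}^{t+1}\mid\tilde{\mathbf C}^t)$ and $\pi=\pi_{\tilde{\mathbf H}^t}$, and average over $\tilde{\mathbf C}^t$ and $t$. By Cauchy–Schwarz, (11), (14) and Lemma 6,
$$\operatorname{avg}\mathbb E\varphi(\tilde{\mathbf X}^{t+1})-\sqrt{v/n}\lesssim\sqrt{\mathcal E}.$$
In the original units, $v$ becomes $(\alpha\sigma^2+4\Delta)/\mu$. With Lemma 4, this proves Theorem 1. ∎

### D. Proof of Corollary 1

We have $Q\le\Theta\le2Q$, $pT=\Theta/s$ and $\alpha T=\Theta/(sq)$.

In (a) use Case II. Here $q=Q^{-2}\kappa^{-1/2}$ and $s=Q^{-4}\kappa^{-1/2}$. So $\eta=2Q^{-4}$, $\alpha T\le2Q^7\kappa$ and $pT\le2Q^5\sqrt\kappa$.

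In (b) use Case I. Here $q=Q^{-6}/\kappa$ and $s=1/Q$. So $\eta=Q^{-3}$, $\alpha T\le2Q^8\kappa$ and $pT\le2Q^2$.

In both settings, $\alpha^2T\le2Q^{-2}$, $\kappa\alpha\le Q^{-10}$ and $T\le4Q^{18}\kappa^2$. Since $\log\kappa\le2\Lambda$, we have $\Gamma=O(Q)$ and $\mathcal E=O(1/Q)$, with absolute constants. For large $C'$, all hypotheses of Theorem 1 hold and $\Lambda^C\sqrt{\mathcal E}\le\epsilon$. ∎

## VIII. Proof of Theorem 2

The problem has two independent parts. A heterogeneous quadratic part rules out very small $p$. A well hidden in high dimension, a standard lower-bound device (see, e.g., [19]), forces $\alpha T$ to be nearly $\kappa$.

*Construction.* Let $\epsilon=\delta/10$. Define $a$ by $\Delta=(1+\epsilon)a^2/2$, and put
$$k=\lceil(a+1)^2/\epsilon\rceil,\qquad R=(1+2\epsilon)\sqrt k.$$
Fix a unit vector $\mathbf u\in\mathbb R^k$. Fix a smooth $g:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
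$$
\mathsf b(\mathbf x)=g\Big(\frac{\langle\mathbf u,\mathbf x\rangle-(1-\epsilon)a}{\epsilon a}\Big)\,g\Big(\frac{R-\|\mathbf x\|}{\epsilon\sqrt k}\Big).
$$
This function is supported in $\mathcal S_{\mathbf u}=\{\langle\mathbf u,\mathbf x\rangle\ge(1-\epsilon)a,\ \|\mathbf x\|\le R\}$, and $\|\nabla^2\mathsf b\|=O(1/(\epsilon a)^2)$.

Take $\mathbf W=\frac12\mathbf{11}^\top$ and $\sigma_0=0$. On $\mathbb R^k\times\mathbb R$, define
$$
f_i(\mathbf x,y)=\tfrac12\|\mathbf x\|^2+\Delta(1-\mathsf b(\mathbf x))+\tfrac{a_i}2(y-c_i)^2,
$$
with $(a_1,c_1)=(3,4)$ and $(a_2,c_2)=(1,0)$. Assumption 2 holds with $\mu=1$ and an $L\ge3$ that depends only on $\epsilon$. Thus $\kappa=Le^\Delta$ and $\Lambda=O_\delta(\Delta)$. Both the algorithm and the functions $f_i^\tau$ separate over $\mathbf x$ and $y$.

*The target.* The $y$-coordinate of $\mathbf x_\tau$ is $3$. Its $\mathbf x$-part is the mean of the law proportional to $e^{\Delta\mathsf b}d\gamma$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^k$.

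We have $\mathsf b=1$ when $\langle\mathbf u,\mathbf x\rangle\in[a,a+1]$ and the component orthogonal to $\mathbf u$ has squared norm at most $(1+\epsilon)k$. By Markov's inequality, for large $\Delta$,
$$
I:=\int(e^{\Delta\mathsf b}-1)\,d\gamma\ge(e^\Delta-1)\,\frac{e^{-(a+1)^2/2}}{\sqrt{2\pi}}\,\frac\epsilon{1+\epsilon}\ge1 .
$$
Since $\gamma$ is centered, $\langle\mathbf u,\mathbf x_\tau\rangle\ge(1-\epsilon)aI/(1+I)\ge2$ for large $\Delta$.

*Step 1: the quadratic part.* Let $K=pT$ and $\lambda=p/\alpha$. Let $\zeta_i^t$ be the mean of the $y$-coordinate of $\mathbf z_i^t$, and let $S=\max_{i,\,t<T}|\zeta_i^t|$. Taking expectations in (2) gives $\zeta_i^0=\alpha a_ic_i$ and
$$
\zeta_i^{t+1}=(1-\alpha a_i)\Big(\zeta_i^t-\frac p\chi(\mathbf W_c\zeta^t)_i\Big)+\alpha a_ic_i-\frac{p^2}\chi\sum_{j\le t}(\mathbf W_c\zeta^j)_i .
$$
We have $|(\mathbf W_c\zeta^j)_i|\le S$ and $1\le a_i\le1/\alpha$. Induction gives $|\zeta_i^t|\le c_i+\lambda(1+K)S$.

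Suppose that $\lambda(1+K)\le1/9$. Then $S\le9/2$ and $|\zeta_2^t|\le1/2$. The $y$-coordinates of $\mathbb E\hat{\mathbf x}_2$ and $\mathbb E\bar{\mathbf x}^t$ are then at most $5/2$, and the theorem holds.

Otherwise, $\alpha T=K/\lambda\le9K(1+K)$. Under condition 2 we also have $\alpha T\le K$. So under either condition of the theorem we may assume that
$$
1+K+\alpha T\le20\kappa^{1-\delta}.\tag{15}
$$

*Step 2: the hidden well.* Run the $\mathbf x$-part with $\mathsf b$ replaced by $0$, using the same noise and coins. This reference run agrees with the true run unless one of its iterates $\mathbf x_i^t$, $t<T$, lies in $\mathcal S_{\mathbf u}$. Call that event $\mathcal H$. The law of the reference run is invariant under orthogonal maps. Hence $\mathbb P(\mathcal H)$ does not depend on $\mathbf u$, and we may compute it with $\mathbf u$ uniform and independent of the run.

Fix a node. Let $\mathbf o^0=0$ and $\mathbf o^{t+1}=(1-\alpha)\mathbf o^t+\sqrt{2\alpha}\,\boldsymbol\xi_i^t$, driven by that node's noise. Then $\mathbb E\|\mathbf o^t\|^2\le2k$. Between communications, $\mathbf h_i=\mathbf y_i/\alpha$ is constant, and each step multiplies $\mathbf x_i^t-\mathbf o^t+\mathbf h_i$ by $1-\alpha$. So $\mathbf x_i^t-\mathbf o^t$ stays on a line.

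Let $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\|\mathbf o^t-\mathbf o^{t_j}\|>1$. Over each such interval, either the martingale part or the drift of $\mathbf o$ moves by at least $1/2$. By optional stopping, the expected number of these times up to $T$ is at most
$$4\cdot2k\alpha T+2\alpha T\sqrt{2k}\le11k\alpha T.$$

Cut time at these times and at the communications. On each piece, $\mathbf x_i^t$ stays within distance $1$ of a line. The iterates of that piece with norm at most $R$ therefore fall into at most $2R+1$ groups of diameter at most $3$. Choose one iterate from each group, independently of $\mathbf u$.

On $\mathcal H$, some chosen iterate has inner product at least $(1-\epsilon)a-3$ with $\mathbf u$. By (F3), for each chosen iterate this has probability at most
$$
\exp\Big(-\frac{((1-\epsilon)a-3)^2}{2(1+2\epsilon)^2}\Big)\le e^{-(1-8\epsilon)\Delta}
$$
for large $\Delta$. A union bound over both nodes and (15) give, for large $\Delta$,
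$$
\mathbb P(\mathcal H)\le2(2R+1)(1+K+11k\alpha T)e^{-(1-8\epsilon)\Delta}=O_\delta\big(\Delta^{3/2}e^{-2\epsilon\Delta}\big)\le\tfrac14 .
$$

By symmetry, each output of the reference run has nonpositive inner product with $\mathbf u$ with probability at least $1/2$. The corresponding true output does so with probability at least $1/4$. It is then at distance at least $2$ from $\mathbf x_\tau$, so its expected error is at least $1/2$. ∎
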